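# Slowly Mixing Noise Costs at Most the Square Root of the Condition Number in One-Point Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex function of $d$ variables from single noisy values. The noise is bounded by $\sigma_1$ and driven by a Markov chain with mixing time $\tau$. In the known bound for reaching squared distance $\varepsilon$, mixing costs $\kappa d\tau\sigma_1^2/(\mu^2\varepsilon^2)$ oracle calls, where $\kappa$ is the condition number. We give a method that replaces $\kappa$ by $\sqrt\kappa$, up to logarithms and a factor $(d\kappa)^\gamma$ for any fixed $\gamma>0$. The gain applies once $\tau$ and $\sigma_1/(\mu\varepsilon)$ exceed a polynomial in $d$ and $\kappa$, and it covers smooth and non-smooth objectives. For convex Lipschitz problems with large noise, the number of independent samples needed for accuracy $\epsilon$ drops from $d/\epsilon^4$ to about $d/\epsilon^3$. We also show that in the smooth case no such gain is possible if only the variance of the noise is bounded. Thus bounded noise and bounded variance are polynomially separated. The main tool is a low-degree test that certifies curvature while consuming very few mixing times.

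## 1 Introduction

Correlated noise slows an optimization method because only about one observation in $\tau$ is new. A gradient-free method can use the other observations to explore other directions. Prokhorov et al. [1] made this precise: they showed that the dimension and the mixing time enter the complexity through the sum $d+\tau$.

In their method the benefit stops at $\tau\approx d$, when one mixing window suffices to assemble a gradient. We ask whether a longer window can buy anything more. For one-point feedback it can. It accelerates the *statistical* term of the complexity, which momentum leaves unchanged in [1].

### 1.1 Related works

⋄ **One-point methods.** Smoothing methods [2] use $d^2/\epsilon^4$ independent noisy values to minimize a Lipschitz convex function to accuracy $\epsilon$. Rajaraman and Han [3] proved this optimal for $\epsilon\gtrsim d^{-1/4}$. At higher accuracy one can do better by learning the shape of the function [4, 5, 6]. For $L$-smooth, $\mu$-strongly convex functions on a ball, Obozov et al. [6] show that the i.i.d. complexity is proportional to $L/\mu$ as long as $L/\mu\lesssim\sqrt d$.

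⋄ **Markovian noise.** For first-order methods, mixing multiplies the statistical term by $\tau$ [7, 8]. For one-point feedback and bounded noise, [1] gives the upper and lower bounds
$$\tilde O\Big(\frac L\mu\cdot\frac{d(d+\tau)\sigma_1^2}{\mu^2\varepsilon^2}\Big),\qquad \tilde\Omega\Big(\frac{d(d+\tau)\sigma_1^2}{\mu^2\varepsilon^2}\Big)\tag{1}$$
on the statistical term. The lower bound is proved under a variance bound and transferred to bounded noise by clipping.

⋄ **Systematic errors.** Averaging over $n$ mixing windows leaves an error of size $\sigma_1/\sqrt n$ that may be shared by all query points. Optimization with such errors is studied in [9, 10, 11]. Risteski and Li [10] show that, with polynomially many queries, the largest tolerable error for Lipschitz functions is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms. In high dimension this corresponds to $n\approx d\sigma_1^2/\epsilon^4$, the same cost as smoothing.

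⋄ **Hypothesis.** These results suggest that the upper bound in (1) is the true complexity in high dimension. Its factor $L/\mu$ is necessary for independent noise, and its $\tau$-term agrees with the threshold for systematic errors.

### 1.2 Our contribution

⋄ **An accelerated statistical term.** Theorem 1 disproves the hypothesis under the noise assumptions of [1]. Table 1 summarizes the rates.

⋄ **Non-smooth problems.** The same algorithm handles Lipschitz objectives. Corollary 1 shows that it uses fewer independent samples than the threshold of [10] suggests.

⋄ **A separation of noise models.** Theorem 2 shows that the factor $L/\mu$ is necessary under a variance bound. No analysis that uses only second moments can therefore prove Theorem 1.

**Table 1.** Coefficient of $\tau\sigma_1^2/(\mu^2\varepsilon^2)$, without logarithms and the factor $(d\kappa)^\gamma$.

| | Smooth | Non-smooth |
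|---|---|---|
| Bounded noise, upper bound [1] | $dL/\mu$ | $dG^2/(\mu^2\varepsilon)$ |
| Bounded noise, **Theorem 1** | $d\sqrt{L/\mu}$ | $dG/(\mu\sqrt\varepsilon)$ |
| Bounded noise, lower bound [1] | $d$ | |
| Bounded variance, lower bound, Theorem 2 | $dL/\mu$ | |

⋄ **What is not proved.** We have no matching lower bound for bounded noise: the smooth coefficient lies between $d$ and about $d\sqrt{L/\mu}$. Our thresholds on $\tau$ and $\sigma_1/(\mu\varepsilon)$ are polynomials of large degree. The result is about oracle complexity, and the method is not meant to be practical.

## 2 Main results

We minimize $f(x)=\mathbb E_{Z\sim\pi}F(x,Z)$ over $\mathbb R^d$. The $i$-th oracle call, made at a point $x$, returns $F(x,Z_i)$. The states $Z_i$ are not observed. The function $F$ is measurable, and $F(\cdot,Z)$ need not be convex or continuous. We write $x^*$ for the minimizer and $f^*=f(x^*)$. The constants below are known to the algorithm.

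**Assumption 1.** The function $f$ is $\mu$-strongly convex, and $\|x^0-x^*\|\le R$ for a given point $x^0$.

**Assumption 2.** Every $g\in\partial f(x)$ satisfies $\|g\|^2\le G^2+2L(f(x)-f^*)$.

An $L$-smooth function satisfies this with $G=0$. The sum of a convex $G_0$-Lipschitz function and $\frac\mu2\|x\|^2$ satisfies it with $G^2=8G_0^2$ and $L=2\mu$. We put
$$\kappa=2\Big(1+\frac L\mu+\frac{G^2}{\mu^2\varepsilon}\Big).$$

**Assumption 3.** The chain $(Z_i)$ has kernel $Q$ and invariant law $\pi$, and $d_{\rm TV}(Q^k(z,\cdot),Q^k(z',\cdot))\le4^{-\lfloor k/\tau\rfloor}$ for all $z,z',k$.

**Assumption 4.** $|F(x,Z)-f(x)|\le\sigma_1$ for all $x$ and $Z$.

Our method restarts an epoch that halves the distance to $x^*$. Suppose that $\|x'-x^*\|\le\rho$ and $\rho^2\ge\varepsilon/2$. Replacing $F$ by $F(x'+\rho\,\cdot\,,Z)/(\mu\rho^2)$ gives the *normalized problem*. In it, $f$ is $1$-strongly convex, its minimizer $w$ lies in the unit ball, and
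$$\|g\|^2\le\kappa(1+f(x)-f^*)\quad(g\in\partial f(x)),\qquad |F-f|\le\sigma.\tag{2}$$
We may enlarge $\sigma$, so assume $\sigma\ge2\kappa$. By (2), the function $\sqrt{1+f-f^*}$ is $\frac12\sqrt\kappa$-Lipschitz. Hence
$$1+f(x)-f^*\le\big(1+\tfrac12\sqrt\kappa\,\|x-w\|\big)^2\le2\kappa(1+\|x\|^2).\tag{3}$$
We query the origin once and subtract the answer from $F$ and $f$. After this, $|F(x,Z)|\le3\sigma(1+\|x\|^2)$.

### 2.1 Batching technique

Every quantity we estimate has the form $\nu(f)=\int f(x)k(x)\,dx$ for a known vector-valued kernel $k$. Put $\|\nu\|=\int(1+\|x\|^2)\|k(x)\|\,dx$.

A *batch for $\nu$* first makes $\tau'$ idle calls. It then draws $X_1,\dots,X_B$ independently from the density $p(x)=(1+\|x\|^2)\|k(x)\|/\|\nu\|$ and returns
$$Y=\frac1B\sum_{i=1}^B\frac{k(X_i)}{p(X_i)}F(X_i,Z_i).$$

**Lemma 1.** Suppose $Z_1\sim\pi$, and put $\bar\xi=\frac1B\sum_i(F(\cdot,Z_i)-f)$. Then $\mathbb EY=\nu(f)$ and $\|Y\|\le3\sigma\|\nu\|$. For every linear map $M$,
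$$\mathbb E\|M(Y-\nu(f))\|^2\le\mathbb E\|M\nu(\bar\xi)\|^2+9\sigma^2\|M\|^2\|\nu\|^2/B.$$

*Proof.* Given the states, the summands are independent and have norm at most $3\sigma\|\nu\|$. The conditional mean of $Y$ is $\nu(f)+\nu(\bar\xi)$, and $\mathbb E\bar\xi=0$. ∎

This is the variance decomposition of [1, 12], applied to a general functional. Note that $|\bar\xi|\le\sigma$ and that the law of $\bar\xi$ does not depend on $\nu$.

### 2.2 Algorithm

The method queries a Gaussian cloud $x_t+A_tu$ with $u\sim\mathcal N(0,I)$. A larger cloud gives less noisy gradients. As in [4, 5], we adapt $A_t$ to an estimated Hessian. One would like to conclude that $w$ is close to $x_t$ in the directions where the Hessian is large. This can be false, because the curvature may disappear in a region that the cloud never visits.

We use a weaker conclusion that can be tested. Along a line through $x_t$, the smoothed Bregman divergence from $w$ is nonnegative. On average it has size $1$ at $x_t$, and it has size at most about $\sqrt\kappa$ across the cloud. If it is close to a low-degree polynomial, its slope at $x_t$ is at most about $\kappa^{1/4}$, as in Glaeser's inequality [13]. The square of this bound is our factor $\sqrt\kappa$.

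Closeness to a polynomial is cheap to test, because the smoothed *noise* is also nearly polynomial in a typical direction. We treat the accumulated gradient estimates as part of a Gaussian vector, and choose the iterates so that this vector keeps passing the tests. This last step uses ideas from perturbed-leader and random-playout algorithms [14, 15].

**Table 2.** Parameters. Here $\theta$ is a small absolute constant and $C_1,C_2$ are large absolute integers. The small constant $c_\gamma$ and the large constant $C_\gamma$ depend only on $\gamma$.

| Sizes | Scales | Batches |
|---|---|---|
| $P=\lceil C_\gamma d\kappa\rceil$ | $\lambda=P^{-\gamma/3}$ | $B=T^{C_2q}$ |
| $T=P^{C_1}$ | $\alpha=c_\gamma\lambda\kappa^{-1/4}$ | $n=d\sigma^2/(\delta^2T)$ |
| $q=\lceil18C_1/\gamma\rceil$ | $\delta=\theta\alpha/\log P$ | $J=\lfloor n/T^5\rfloor$ |
| $\Lambda=P^7$ | $\eta=d/(\delta T),\ \ r=\theta/\sqrt\kappa$ | $\tau'=\tau\lceil\log(4nT^2)\rceil$ |

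We first enlarge $\sigma$ to be at least $B$, and then by a factor of at most two so that $n$ is an integer.

**Local quantities.** The symbols $\mathbb E_u$ and $\mathbb E_z$ denote integration against $\mathcal N(0,I)$. Let $\Pi_j$ be the projection onto Hermite polynomials of degree $j$. Let $U_s\phi(z)=\mathbb E_u\phi(sz+\sqrt{1-s^2}\,u)$, so that $U_s=\sum_js^j\Pi_j$ in $L^2$.

Step $t$ has a center $x_t$, a matrix $A_t$ and a small covariance $S_t\succ0$. For a function $\xi$, write $\xi_t=\xi*\mathcal N(0,S_t)$. With $X=x_t+A_tu$, define
$$g_t=\mathbb E_u\nabla f_t(X),\qquad H_t=\mathbb E_u\nabla^2f_t(X),\qquad \varphi_t=\sum_{j=1}^q\operatorname{av}(s^j)\,\Pi_j\big[u\mapsto f_t(X)\big].$$
Here $\operatorname{av}$ is the average over the nodes $s\in\mathcal S=\{i\lambda/(q+1):1\le i\le q+1\}$. Define also
$$\mathcal J_t\xi(u)=\big(\xi_t(X),\nabla\xi_t(X),\langle\nabla\xi_t(X),X\rangle\big),$$
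$$\mathcal R_t\xi(z)=\Big(U_s\mathcal J_t\xi(z)-\sum_{j=0}^qs^j\Pi_j\mathcal J_t\xi(z)\Big)_{s\in\mathcal S\cup\{\pm2\alpha\}}.$$
These quantities are all linear in the function, so batches estimate them.

**The test.** $\mathrm{Test}_t(z)$ rejects if $\|z\|>T$. Otherwise it averages $J$ fresh batches for $\mathcal R_tf(z)$ and rejects if the average has norm above $\theta$. Let $\varrho_t(z)$ be its rejection probability when the batches are independent and stationary.

**The potential.** Step $k$ produces a vector $\zeta_k$, a matrix $\Gamma_k$ and estimates $Y_{k,1},\dots,Y_{k,n}$ of $\varphi_k$. Given $t$ and $z$, put $z_t=z$ and $z_k=\Gamma_kz_{k+1}-\zeta_k$ for $k<t$. Let $\psi(s)=\min\{\Lambda,\sqrt{1+s^2}\}$ and
$$V_t(z)=\frac1{nT}\sum_{k<t}\sum_{j=1}^n\Big(Y_{k,j}(z_{k+1})+\frac{Y_{k,j}(z_{k+1})^2}{\sigma^2}\Big),$$
$$\begin{aligned}\Phi_t(z)=\theta\Big[&\frac{\|z_0\|^2}d+\frac1T\sum_{k<t}\Big(\|A_kz_{k+1}\|^2+\frac{\|z_{k+1}\|^2}d\Big)\\&+\psi(V_t(z))+16\Lambda\Big(1-\prod_{k<t}\big(1-\varrho_k(z_{k+1})\big)\Big)\Big].\end{aligned}\tag{4}$$
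We need an unbiased estimate $\hat\ell_t$ of $\ell_t=\mathbb E_z[z\Phi_t(z)]$. The first line of (4) is a known quadratic, and we integrate it exactly. For the second line we average over $T^4$ independent draws of $z$. For each draw we run $\mathrm{Test}_k(z_{k+1})$ for all $k<t$, and replace $1-\prod_k(1-\varrho_k)$ by the indicator that some test rejects.

**Algorithm 1 (one epoch).** Set $A_0=I$, $m_0=o_0=0$ and $W_0=I/d$. For $t=0,\dots,T-1$:

1. If $\|A_t\|_F>P$, return $0$. Otherwise compute $\hat\ell_t$.
2. Put $y_t=m_t+\eta TA_t(\hat\ell_t+o_t)$. Let $x_t$ be its projection onto the unit ball. Let $\mathbf n_t=(y_t-x_t)/\|y_t-x_t\|$, with $\mathbf n_t=0$ if $y_t=x_t$.
3. Put $S_t=r^2(I/d+x_tx_t^\top+W_t)$.
4. Average $n$ batches for $g_t$ to get $\hat g_t$, and $n$ batches for $H_t$ to get $\hat H_t$.
5. Use $n$ more batches for the Hermite coefficients of $\varphi_t$ to get polynomials $Y_{t,1},\dots,Y_{t,n}$. Redefine them as zero for $\|z\|>T$.
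6. Put $\zeta_t=\eta A_t^\top(\hat g_t+P^2\mathbf n_t)$ and $K_t=\alpha\eta A_t^\top\hat H_tA_t$. If $\|\zeta_t\|+\|K_t\|_F>1/2$, return $0$.
7. Put $\Gamma_t=(I-\zeta_t\zeta_t^\top)^{1/2}$ and
$$A_{t+1}=A_t(\Gamma_t+K_t)^{-1},\quad m_{t+1}=x_t+A_{t+1}\Gamma_tA_t^{-1}(m_t-x_t),\quad o_{t+1}=\Gamma_t\big(o_t-\tfrac\theta d\zeta_t\big).$$
8. Put $M_t=\hat H_tA_tA_t^\top\hat H_t$. Let $W_{t+1}$ be the Frobenius projection of $W_t+T^{-7/4}M_t$ onto $\{W\succeq0:\operatorname{tr}W\le1\}$.

After the last step, return $\frac1T\sum_tx_t$.

**Proposition 1.** On the normalized problem, Algorithm 1 uses at most $P^\gamma d\sqrt\kappa\,\sigma^2$ batches. Its output $\hat x$ lies in the unit ball and satisfies $\mathbb Ef(\hat x)-f^*\le10^{-3}$.

**Theorem 1.** Let Assumptions 1–4 hold, and fix $\gamma\in(0,1]$. Put $D=(C_\gamma d\kappa)^{C/\gamma}$, where $C$ is an absolute constant. Restarting Algorithm 1 gives a point with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ after
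$$\tilde O\left((d\kappa)^\gamma\cdot d\sqrt\kappa\,(\tau+D)\Big(\frac{\sigma_1^2}{\mu^2\varepsilon^2}+D\Big)\right)\quad\text{one-point oracle calls.}$$
Here $\tilde O$ hides a constant depending on $\gamma$ and a fixed power of $\log(d\kappa+R^2/\varepsilon+\sigma_1/(\mu\varepsilon))$.

**Remark.** For smooth $f$, the number $D$ does not depend on $\varepsilon$ or $\sigma_1$. So for every $\tau\ge D$ and all small $\varepsilon$, the smooth rate in Table 1 is the whole bound. For non-smooth $f$, the number $D$ depends on $\varepsilon$, and the rate in the table requires large noise.

The method also gives a statement about independent samples.

**Corollary 1.** Let $f$ be convex and $G$-Lipschitz, with a minimizer within distance $R$ of $x^0$. Let Assumption 4 hold, and let $0<\epsilon\le GR$. Define $D$ as above with $\kappa=8G^2R^2/\epsilon^2$. Then $\mathbb Ef(\hat x)-\min f\le\epsilon$ can be achieved from
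$$O_\gamma\left((d\kappa)^\gamma\,\frac{dGR}\epsilon\Big(\frac{\sigma_1^2}{\epsilon^2}+D\Big)\right)$$
independent samples $Z\sim\pi$. The samples are read in one pass, and each $F(\cdot,Z)$ is evaluated at no more than $D$ points.

### 2.3 Lower bounds

The next result shows that Assumption 4 cannot be weakened to a variance bound. Its proof is a smooth version of the hiding construction of Risteski and Li [10], combined with a rare state of the chain.

**Theorem 2.** Let $L\ge9\mu$ and $R^2\ge30\varepsilon$. Consider all $L$-smooth problems that satisfy Assumptions 1 and 3 and
$$\sup_x\mathbb E_\pi|F(x,Z)-f(x)|^2\le\sigma_1^2.$$
Suppose a randomized algorithm with $N$ calls achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on all of them. Put $\ell=\log(16N+16)$. If $d\ge4\ell L/\mu$, then, for an absolute constant $c>0$,
$$N+\tau\ge\frac c\ell\cdot\frac L\mu\cdot\frac{d\tau\sigma_1^2}{\mu^2\varepsilon^2}.$$

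**Discussion.** Take $L/\mu=d^a$ with $0<a<1$, and $R^2=30\varepsilon$. Let $\tau$ and $\sigma_1/(\mu\varepsilon)$ be sufficiently large fixed powers of $d$. By Theorems 1 and 2, bounded variance is then harder than bounded noise by a factor of at least $d^{a/2-2\gamma}$, up to logarithms. Clipping transfers the particular hard instances of [1] between the two models, but no general transfer exists.

---

# Appendix

## A Appendix overview

Section B fixes conventions and removes two events of small probability. Section C proves Proposition 1, Theorem 1 and Corollary 1. Section D proves Theorem 2. Section E collects standard facts.

## B Notation and conventions

The letter $C$ denotes absolute constants that do not depend on $\theta,C_1,C_2$ or $\gamma$. We write $\mathrm{poly}$ for a quantity bounded by $P^C$.

The constant $c_\gamma$ is fixed in Lemma 4. We then take $C_\gamma$ so large that $P\ge\max\{1/\delta,\ q+3\}$. This is possible because $1/\delta\le P^{7/12}\log P/(\theta c_\gamma)$. We take $C_1$ so large that each of the finitely many $\mathrm{poly}$ factors below is at most $T^{1/100}$. With $v=\sigma^2/n=\delta^2T/d$, we have
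$$T/P^3\le v\le T,\qquad\eta^2v=d/T,\qquad\eta\le P^2/T,\qquad\lambda^q\le T^{-6}.\tag{5}$$

Let $t_*$ be the first $t$ with $\|A_t\|_F>P$, or $T$ if that is smaller. All sums over $t$ run over $t<t_*$. For a scalar sequence, a bar denotes $\frac1T\sum_t$. The expectation $\mathbb E_t$ is conditional on the history up to line 3 of step $t$. For $t<t_*$ and $X=x_t+A_tu$, put
$$\chi_t=\mathbb E_uf_t(X)-f^*,\qquad h_t=\operatorname{tr}(A_t^\top H_tA_t),\qquad a_t=A_t^\top H_t(w-x_t),\qquad\Sigma_t=A_tA_t^\top+S_t.$$
We have $\operatorname{tr}S_t\le3r^2$ and $\|S_t^{-1}\|\le\mathrm{poly}$. Jensen's inequality, (2), (3) and strong convexity give
$$f_t\ge f,\quad f_t(w)\le f^*+3\theta,\quad\|\nabla f_t\|^2\le\kappa(1+f_t-f^*),\quad H_t\succeq I,\quad h_t\ge\|A_t\|_F^2.\tag{6}$$

**Sizes of the kernels.** Differentiating the Gaussian density shows that the functionals for $g_t$ and $H_t$ have $\|\nu\|\le\mathrm{poly}$. There are at most $(d+1)^q$ normalized Hermite basis polynomials of degree at most $q$, and each is bounded at $z$ by $(\|z\|+q)^q$. So for $\|z\|\le T$, all other kernel norms are at most $T^{Cq}$. The same holds for the norm of evaluation at $z$ on Hermite coefficient vectors. We choose $C_2$ so that these bounds are at most $B^{1/8}$ and $B\ge T^{24}$.

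**Idealization.** We analyze a modified process that agrees with the real one with probability at least $1-3/T$. By (3), this changes the expected error by at most $6\kappa/T\le\theta$.

First, an epoch uses at most $T(3n+T^5J)\le4nT$ batches. Given the past, the state after the idle calls is within $1/(4nT^2)$ of $\pi$ in total variation. By successive couplings, we may assume that each batch starts from a fresh stationary state. This fails with probability at most $1/T$.

Second, Hoeffding's inequality in each coordinate bounds the conditional $L^{20}$ norms of $\hat g_t-g_t$ and $\hat H_t-H_t$ by $\mathrm{poly}\cdot\sqrt v$. Apply Fact 1 separately to each of them, with $p=T^{-2}$. The modified estimates are unbiased and conditionally independent, and their second moments do not increase. They are bounded by $\mathrm{poly}\cdot T^{0.6}$. Hence
$$\|\zeta_t\|\le T^{-1/3},\qquad\|K_t\|_F\le T^{-1/3},\qquad\|M_t\|_F\le T^{5/4}.\tag{7}$$
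In particular, the modified process never stops at line 6.

## C Proofs of the upper bounds

### C.1 Inequalities for the estimators

**Lemma 2.** For $t<t_*$:

(a) $\|g_t\|\le P^2$ and $\|a_t\|\le2P^2$.

(b) $\mathbb E_t\|\zeta_t\|^2\le3d/T$ and $\mathbb E_t\|\Sigma_t^{1/2}\hat H_t\Sigma_t^{1/2}\|_F^2\le4v$.

(c) $|Y_{t,j}|\le\sigma^2/2$, $\ \mathbb E_t\mathbb E_zY_{t,j}^2\le3\sigma^2$, and $\mathbb E_t\mathbb E_z\big(\frac1n\sum_jY_{t,j}\big)^2\le3v$.

(d) If $|\xi(x)|\le b(1+\|x\|^2)$ for all $x$, then $\mathbb E_z\|\mathcal R_t\xi(z)\|^2\le\mathrm{poly}\cdot T^{-12}b^2$.

(e) $\mathbb E_z|\varphi_t(z)|\le2\chi_t+1$.

*Proof.* (a) By (3) and (6), $\mathbb E_u\|\nabla f_t(X)\|^2\le2\kappa^2(P^2+5)\le P^4$. Gaussian integration by parts gives $a_t=\mathbb E_u[u\langle\nabla f_t(X),w-x_t\rangle]$. Now use Bessel's inequality.

(b) Let $g^\xi$ and $H^\xi$ be the gradient and Hessian functionals applied to a function with $|\xi|\le\sigma$. Then
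$$\Sigma_t^{1/2}g^\xi=\mathbb E_u\big[u\,\xi(x_t+\Sigma_t^{1/2}u)\big],\qquad\Sigma_t^{1/2}H^\xi\Sigma_t^{1/2}=\mathbb E_u\big[(uu^\top-I)\,\xi(x_t+\Sigma_t^{1/2}u)\big].$$
By Bessel's inequality, their squared norms are at most $\sigma^2$ and $2\sigma^2$. Lemma 1 then bounds the variances of $\Sigma_t^{1/2}\hat g_t$ and $\Sigma_t^{1/2}\hat H_t\Sigma_t^{1/2}$ by $2v$ and $3v$. The squared means, including the term $P^2\mathbf n_t$, are at most $\mathrm{poly}\le v$. Finally use $A_tA_t^\top\preceq\Sigma_t$ and (5).

(c) The kernel bounds give $|Y_{t,j}|\le3\sigma B^{1/4}\le\sigma^2/2$. The map $f\mapsto\varphi_t$ sends a function bounded by $\sigma$ to a polynomial of $L^2$ norm at most $\sigma$. By Lemma 1, the coefficient vector from one batch has variance at most $2\sigma^2$. Also $\mathbb E_z\varphi_t^2\le\mathrm{poly}\le v$. Setting the polynomials to zero outside a ball only decreases the second moments.

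(d) The left side is at most $(q+3)\lambda^{2q}\,\mathbb E_u\|\mathcal J_t\xi\|^2$, and $\mathbb E_u\|\mathcal J_t\xi\|^2\le\mathrm{poly}\cdot b^2$.

(e) By (d), $\chi_t+\varphi_t$ is within $1$ in $L^1$ of $\operatorname{av}U_s[f_t(X)-f^*]$. The latter function is nonnegative and has mean $\chi_t$. ∎

### C.2 The test and its certificate

Call $z$ *regular for step $t$* if $\|z\|\le T$ and $\|\mathcal R_tf(z)\|\le2\theta$.

**Lemma 3.** We have $\mathbb E_z\varrho_t(z)\le2d/T^2$. If $z$ is not regular for step $t$, then $\varrho_t(z)\ge1/16$.

*Proof.* Let $\hat{\mathcal R}(z)$ be the average computed by the test, and note that $\sigma^2/J\le2T^6$. Apply Lemma 1, then Lemma 2(d) to $f$ and to $\bar\xi$:
$$\mathbb E_z\big[\mathbf 1_{\|z\|\le T}\,\mathbb E\|\hat{\mathcal R}(z)\|^2\big]\le\mathrm{poly}\cdot T^{-12}\Big(1+\frac{\sigma^2}J\Big)+\frac{9\sigma^2}{J\sqrt B}\le T^{-5}.$$
By Markov's inequality, $\mathbb E_z\varrho_t\le d/T^2+T^{-5}/\theta^2\le2d/T^2$.

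For the second claim we may assume $\|z\|\le T$. Let $S$ be the component of $\hat{\mathcal R}(z)-\mathcal R_tf(z)$ in the direction of $\mathcal R_tf(z)$. The test rejects whenever $S\ge-\theta$. The variable $S$ is a sum of independent centered terms, each bounded by $6\sigma B^{1/8}/J\le\theta/2$.

If $\mathbb ES^2\le\theta^2/4$, Chebyshev's inequality gives $\mathbb P(S\ge-\theta)\ge3/4$. Otherwise
$$\mathbb ES^4\le3(\mathbb ES^2)^2+\tfrac{\theta^2}4\mathbb ES^2\le4(\mathbb ES^2)^2,$$
and Fact 2 gives $\mathbb P(S>0)\ge1/16$. ∎

The second claim is the one that fails under a variance bound, since a rare large value of the noise could hide the residual.

For a point $y$, define
$$\mathcal D_y(u)=f_t(y)-f_t(X)-\langle\nabla f_t(X),y-X\rangle\ge0,\qquad\beta_t=\mathbb E_u\mathcal D_w.$$
Integration by parts gives $\mathbb E_u\langle\nabla f_t(X),A_tu\rangle=h_t$. With (6) and Jensen's inequality, this yields
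$$\chi_t+\beta_t\le\langle g_t,x_t-w\rangle+h_t+3\theta,\qquad\mathbb E_u\mathcal D_{x_t}\le h_t.\tag{8}$$

**Lemma 4.** Put $c_t=\frac12\beta_t+h_t+2\theta\chi_t+14\theta$. If $z$ is regular for step $t$, then
$$\alpha\langle a_t,z\rangle\le c_t+\tfrac\theta2\varphi_t(z)+\theta\|A_tz\|^2.$$

*Proof.* Fix $y\in\{w,x_t\}$. Put
$$\phi(s)=U_s\mathcal D_y(z)\ge0,\qquad p(s)=\sum_{j=0}^qp_js^j,\qquad p_j=\Pi_j\mathcal D_y(z).$$
Up to an additive constant, $\mathcal D_y$ is the inner product of $\mathcal J_tf$ with $(-1,-y,1)$. So regularity gives $|\phi-p|\le4\theta$ on $\mathcal S\cup\{\pm2\alpha\}$.

A polynomial of degree at most $q$ is determined by its values at $q+1$ nodes. After rescaling by $\lambda$, this gives $|p_j|\lambda^j\le C(q)\operatorname{av}|p|$ for a constant $C(q)\ge1$. Choose $c_\gamma$ so that $4qC(q)c_\gamma^2\le\theta$. Then
$$\sum_{j\ge2}|p_j|(2\alpha)^j\le qC(q)\Big(\frac{2\alpha}\lambda\Big)^2\operatorname{av}|p|\le\frac\theta{\sqrt\kappa}(\operatorname{av}\phi+4\theta).$$
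Since $p(\pm2\alpha)\ge-4\theta$, we get
$$2\alpha|p_1|\le p_0+8\theta+\theta\kappa^{-1/2}\operatorname{av}\phi.\tag{9}$$

By the gradient bound in (6),
$$\kappa^{-1/2}\mathcal D_y\le f_t(y)-f^*+\tfrac12(1+f_t(X)-f^*)+\tfrac12\|X-y\|^2.$$
We bound the three terms as follows.

- For both choices of $y$, we have $f_t(y)-f^*\le1+\chi_t$.
- Regularity gives $\operatorname{av}U_s[f_t(X)-f^*](z)\le\chi_t+\varphi_t(z)+1$.
- A direct computation gives $U_s[\|X-y\|^2](z)\le8+2\|A_tz\|^2+h_t$.

Therefore
$$\kappa^{-1/2}\operatorname{av}\phi\le6+\tfrac32\chi_t+\tfrac12h_t+\tfrac12\varphi_t(z)+\|A_tz\|^2.$$

Finally, $\mathcal D_{x_t}-\mathcal D_w$ equals $\langle\nabla f_t(X),w-x_t\rangle$ plus a constant. Hence $\langle a_t,z\rangle=\Pi_1\mathcal D_{x_t}(z)-\Pi_1\mathcal D_w(z)$. Add (9) for the two choices of $y$, divide by two, and use (8). ∎

### C.3 The shape of the cloud

**Lemma 5.** We have $\mathbb E\sum_t\|\zeta_t\|^2\le3d$, $\ \mathbb E\bar h\le C\theta$, and $\mathbb P(t_*<T)\le Cd^2/P^2$.

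*Proof.* The first claim follows from Lemma 2(b).

Put $E_t=\Gamma_t+K_t-I$. This matrix is symmetric and has norm at most $1/2$. Since $0\preceq I-\Gamma_t\preceq\zeta_t\zeta_t^\top$, Lemma 2(b) gives
$$\mathbb E_tE_t\succeq\alpha\eta A_t^\top H_tA_t-\mathbb E_t\zeta_t\zeta_t^\top,\qquad\mathbb E_t\|E_t\|_F^2\le Cd/T.\tag{10}$$
We have $A_{t+1}^{-1}=(I+E_t)A_t^{-1}$ and $\log\det(I+E_t)\ge\operatorname{tr}E_t-\|E_t\|_F^2$. Summing over $t$,
$$\alpha\eta T\,\mathbb E\bar h\le Cd+\mathbb E\log\det A_{t_*}^{-1}.$$
Also $A_{t+1}^{-1}=\Gamma_tA_t^{-1}+\alpha\eta A_t^\top\hat H_t$, where the contraction $\Gamma_t$ is conditionally independent of $\hat H_t$. By (5),
$$\mathbb E_t\|A_{t+1}^{-1}\|_F^2\le\Big(\|A_t^{-1}\|_F+\frac{\mathrm{poly}}T\Big)^2+\frac{\mathrm{poly}}T\le\Big(1+\frac1T\Big)\|A_t^{-1}\|_F^2+\frac{\mathrm{poly}}T.$$
Thus $\mathbb E\|A_{t_*}^{-1}\|_F^2\le\mathrm{poly}$, and Jensen's inequality gives $\mathbb E\log\det A_{t_*}^{-1}\le Cd\log P$. Since $\alpha\eta T=d\log P/\theta$, the second claim follows.

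For the third claim, use $(I+E_t)^{-2}\preceq I-2E_t+CE_t^2$. With (10) and $H_t\succeq I$,
$$\mathbb E_t\|A_{t+1}\|_F^2-\|A_t\|_F^2\le-\frac{2\alpha\eta}d\|A_t\|_F^4+\frac{Cd}T\|A_t\|_F^2\le\frac{Cd^2}T,$$
because $\alpha\eta/d\ge1/T$. So $\mathbb E\|A_{t_*}\|_F^2\le Cd^2$, and Markov's inequality finishes the proof. ∎

### C.4 The regret

Put $\omega_t=A_t^{-1}(w-m_t)/(\eta T)$. Line 7 gives
$$\omega_{t+1}=\Gamma_t\omega_t+\tfrac\alpha TA_t^\top\hat H_t(w-x_t).$$
Let $\Delta_t=A_t^\top(\hat H_t-H_t)(w-x_t)$. Split $\omega_t=b_t+e_t$, where $b_0=0$, $e_0=\omega_0$ and
$$b_{t+1}=\Gamma_tb_t+\tfrac\alpha Ta_t,\qquad e_{t+1}=\Gamma_te_t+\tfrac\alpha T\Delta_t.$$
The term $P^2\mathbf n_t$ is a standard way to handle the projection [16]. Since $\|g_t\|\le P^2$ and $\langle\mathbf n_t,y_t-w\rangle\ge\|y_t-x_t\|$, we have
$$\langle g_t,x_t-w\rangle\le\langle g_t+P^2\mathbf n_t,y_t-w\rangle.$$
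Also $y_t-w=\eta TA_t(\hat\ell_t+o_t-\omega_t)$. Unbiasedness of $\hat g_t$ now gives
$$\mathbb E\frac1T\sum_t\langle g_t,x_t-w\rangle\le\mathbb E\sum_t\langle\zeta_t,o_t-e_t\rangle+\mathbb E\sum_t\langle\zeta_t,\hat\ell_t-b_t\rangle.\tag{11}$$
The next two lemmas bound the two sums.

**Lemma 6.** $\mathbb E\sum_t\langle\zeta_t,o_t-e_t\rangle\le3\theta$.

*Proof.* We have $\mathbb E_t\|\Delta_t\|^2\le2\,\mathbb E_t\langle ww^\top+x_tx_t^\top,M_t\rangle$. By Fact 3 and (7),
$$\sum_t\langle ww^\top-W_t,M_t\rangle\le2T^{7/4}.$$
By line 3,
$$r^2\langle W_t+x_tx_t^\top,M_t\rangle\le\|S_t^{1/2}\hat H_tA_t\|_F^2\le\|\Sigma_t^{1/2}\hat H_t\Sigma_t^{1/2}\|_F^2.$$
Lemma 2(b) therefore gives $\mathbb E\sum_t\|\Delta_t\|^2\le8vT/r^2+4T^{7/4}\le9vT/r^2$. Since $c_\gamma^2\le\theta/4$,
$$\frac{\alpha^2}{T^2}\mathbb E\sum_t\|\Delta_t\|^2\le\frac{9\alpha^2\delta^2\kappa}{d\theta^2}\le\frac{9\alpha^4\kappa}d\le\frac{\theta^2}d.$$

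Next, $o_{t+1}-e_{t+1}=\Gamma_t(o_t-e_t-\frac\theta d\zeta_t)-\frac\alpha T\Delta_t$. The vector $\Delta_t$ is centered and conditionally independent of $\zeta_t$. Hence
$$\mathbb E_t\|o_{t+1}-e_{t+1}\|^2\le\|o_t-e_t\|^2+\mathbb E_t\Big[-\frac{2\theta}d\langle\zeta_t,o_t-e_t\rangle+\frac{\theta^2}{d^2}\|\zeta_t\|^2+\frac{\alpha^2}{T^2}\|\Delta_t\|^2\Big].$$
Sum over $t$, and use $\|e_0\|^2\le\delta^2/d^2\le\theta^2/d$ and Lemma 5. ∎

**Lemma 7.** $\mathbb E\sum_t\langle\zeta_t,\hat\ell_t-b_t\rangle\le\frac12\mathbb E\bar\beta+4\theta\,\mathbb E\bar\chi+C\theta$.

*Proof.* **Step 1: the change in the potential.** The function $\Phi_t$ is a quadratic plus a function bounded by $17\Lambda$. By Fact 4,
$$\mathbb E_z\Phi_t(\Gamma_tz-\zeta_t)\le\mathbb E_z\Phi_t-\langle\zeta_t,\ell_t\rangle+68\Lambda\|\zeta_t\|^3.\tag{12}$$
The function $\psi$ is the minimum of two $1$-Lipschitz functions with second derivative at most one. So
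$$\psi(s+a+a')\le\psi(s)+\psi'(s)a+a^2/2+|a'|,$$
where $\psi'(s)\in[-1,1]$ is the derivative of an active branch. Apply this with
$$s=V_t(\Gamma_tz-\zeta_t),\qquad a=\frac1{nT}\sum_jY_{t,j}(z),\qquad a'=\frac1{nT\sigma^2}\sum_jY_{t,j}(z)^2.$$
Then $s+a+a'=V_{t+1}(z)$, and the $Y_{t,j}$ are conditionally independent of $\zeta_t$. By Lemma 2(c) and (e), the mean increase of $\psi$ is at most $(2\chi_t+1+\frac32+3)/T$.

The new quadratic term in (4) has mean at most $(h_t+1)/T$. By Lemma 3, the new test adds at most $32\Lambda d/T^2\le1/T$ on average. Altogether,
$$\mathbb E_t\mathbb E_z\big[\Phi_{t+1}(z)-\Phi_t(\Gamma_tz-\zeta_t)\big]\le\frac\theta T(h_t+2\chi_t+8).\tag{13}$$

Now sum (12) and (13) over $t$. We have $\mathbb E_z\Phi_0=2\theta$. By (7) and Lemma 5, the cubic terms contribute at most $204\Lambda dT^{-1/3}\le\theta$. The root mean square error of $\hat\ell_t$ is at most $17\Lambda\sqrt d/T^2$, so replacing $\ell_t$ by $\hat\ell_t$ costs at most $\theta$ in total. Using $\mathbb E\bar h\le C\theta$, we obtain
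$$\mathbb E\sum_t\langle\zeta_t,\hat\ell_t\rangle+\mathbb E\,\mathbb E_z\Phi_{t_*}\le C\theta+2\theta\,\mathbb E\bar\chi.\tag{14}$$

**Step 2: the potential dominates the comparator.** Let $z_0,\dots,z_{t_*}=z$ be the path in the definition of $\Phi_{t_*}(z)$. Since $\Gamma_tz_{t+1}=z_t+\zeta_t$,
$$\langle b_{t+1},z_{t+1}\rangle=\langle b_t,z_t\rangle+\langle b_t,\zeta_t\rangle+\tfrac\alpha T\langle a_t,z_{t+1}\rangle.$$
Sum over $t$ and integrate over $z$, which has mean zero:
$$-\sum_t\langle\zeta_t,b_t\rangle=\mathbb E_z\frac\alpha T\sum_t\langle a_t,z_{t+1}\rangle.\tag{15}$$
Put $\Xi=\frac1T\sum_t\varphi_t(z_{t+1})\mathbf 1_{\|z_{t+1}\|\le T}-V_{t_*}(z)$. We claim that for every $z$,
$$\frac\alpha T\sum_t\langle a_t,z_{t+1}\rangle\le\bar c+\Phi_{t_*}(z)-\frac\theta d\|z_0\|^2+\theta\,\Xi_+.\tag{16}$$

Suppose first that every $z_{t+1}$ is regular for step $t$ and that $\psi(V_{t_*})<\Lambda$. Then $|V_{t_*}|\le\psi(V_{t_*})$, and (16) follows by summing Lemma 4.

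Otherwise, by Lemma 3, the second line of (4) contributes at least $\theta\Lambda$. Lemma 2(a) gives
$$\alpha\langle a_t,z_{t+1}\rangle\le\frac\theta d\|z_{t+1}\|^2+\frac{dP^4}\theta\le\frac\theta d\|z_{t+1}\|^2+\theta\Lambda.$$
Since $c_t\ge0$, (16) holds in this case too.

**Step 3: reuse of the stored estimates.** The path depends on the $Y_{t,j}$, so $\Xi$ need not have nonpositive mean. We handle this by a change of measure.

The path is also determined by its starting point, through $z_{t+1}=\Gamma_t^{-1}(z_t+\zeta_t)$. Fix a deterministic $z_0$. Then $z_{t+1}$ is known before line 5 of step $t$. Given that information, the variables $Y=Y_{t,j}(z_{t+1})$ are independent and have mean $\mathsf m=\varphi_t(z_{t+1})\mathbf 1_{\|z_{t+1}\|\le T}$.

We have $|Y|\le\sigma^2/2$, and $e^{-s-s^2}\le1-s$ for $|s|\le1/2$. So, conditionally,
$$\mathbb E\exp\Big(\frac{\mathsf m-Y}{\sigma^2}-\frac{Y^2}{\sigma^4}\Big)\le e^{\mathsf m/\sigma^2}\Big(1-\frac{\mathsf m}{\sigma^2}\Big)\le1.$$
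The product of these factors is a supermartingale. Hence $\mathbb E\exp(nT\,\Xi/\sigma^2)\le1$ for each fixed $z_0$. Since $nT/\sigma^2\ge d$, it follows that $\mathbb Ee^{d\,\Xi_+}\le2$.

Now fix the run and let $z\sim\mathcal N(0,I)$. Then $z_0$ is Gaussian, and its relative entropy with respect to $\mathcal N(0,I)$ equals
$$\tfrac12\mathbb E_z\|z_0\|^2-\tfrac d2-\sum_t\log\det\Gamma_t\le\tfrac12\mathbb E_z\|z_0\|^2+\sum_t\|\zeta_t\|^2.$$
Apply Fact 5 to $d\,\Xi_+$, viewed as a function of $z_0$, and average over the run. By Jensen's inequality, Fubini's theorem and Lemma 5,
$$\mathbb E\,\mathbb E_z\Xi_+\le\frac1{2d}\mathbb E\,\mathbb E_z\|z_0\|^2+4.\tag{17}$$

Combining (14)–(17) bounds the quantity in the lemma by $\mathbb E\bar c+2\theta\,\mathbb E\bar\chi+C\theta$. The definition of $c_t$ and Lemma 5 complete the proof. ∎

### C.5 Proofs of Proposition 1, Theorem 1 and Corollary 1

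*Proof of Proposition 1.* By (8), (11) and Lemmas 5–7,
$$\mathbb E\bar\chi+\mathbb E\bar\beta\le\tfrac12\mathbb E\bar\beta+4\theta\,\mathbb E\bar\chi+C\theta.$$
Both $\bar\chi$ and $\bar\beta$ are bounded and nonnegative, so $\mathbb E\bar\chi\le C\theta$.

If $t_*=T$, convexity gives $f(\hat x)-f^*\le\bar\chi$. Otherwise $\hat x=0$, and the error is at most $2\kappa$. By Lemma 5 this case contributes at most $C\kappa d^2/P^2\le\theta$ when $C_\gamma$ is large. Including the idealization, the expected error is at most $C\theta$. We fix $\theta$ so that this is at most $10^{-3}$.

For large $C_\gamma$, the number of batches is at most
$$4nT=\frac{4P^{2\gamma/3}\log^2P}{\theta^2c_\gamma^2}\,d\sqrt\kappa\,\sigma^2\le P^\gamma d\sqrt\kappa\,\sigma^2.\qquad∎$$

*Proof of Theorem 1.* Run stages with radii $\rho=R,R/2,\dots$ for as long as $\rho^2>\varepsilon/2$. In each stage, run Algorithm 1 $k$ times around the current center. As the new center, take an output that is within $\rho/3$ of more than half of the outputs. If there is none, keep the old center.

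Suppose the current center is within $\rho$ of $x^*$. By Proposition 1, strong convexity and Markov's inequality, each output is within $\rho/6$ of $x^*$ with conditional probability at least $2/3$. With probability at least $1-e^{-k/18}$ this holds for a majority of the outputs. The new center is then within $\rho/2$ of $x^*$.

Every center is within $3R$ of $x^*$, even after a failure. So $k=O(\log(2+R^2/\varepsilon))$ gives $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$.

In every stage, $\sigma^2=O(\sigma_1^2/(\mu^2\varepsilon^2)+B^2)$, and a batch costs $\tau'+B$ calls. Choosing the absolute constant in $D$ so that $D\ge B^2$ gives the stated bound. ∎

*Proof of Corollary 1.* Put $\mu=\epsilon/R^2$ and $f_\mu=f+\frac\mu2\|\cdot-x^0\|^2$. The minimizer of $f_\mu$ is within $R$ of $x^0$. Its subgradients satisfy
$$\|g\|^2\le2(G+\mu R)^2+4\mu(f_\mu-\min f_\mu).$$
Normalizing with $\rho=R$ gives (2) with the stated $\kappa$ and $\sigma=\sigma_1/\epsilon$. Run one epoch, using one fresh sample for each batch and no idle calls. Proposition 1 gives
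$$\mathbb Ef(\hat x)\le\min f_\mu+10^{-3}\epsilon\le\min f+\epsilon.\qquad∎$$

## D Lower bounds

*Proof of Theorem 2.* Rescale so that $x^0=0$, $\mu=1$ and $\varepsilon=1/10$. The variance bound becomes $\sigma^2$, where $\sigma=\sigma_1/(10\mu\varepsilon)$ in the original units. Put $K=(L/\mu-1)/2\ge4$ and $\vartheta^2=2\ell/d$. By assumption, $4K\vartheta^2\le1$.

**The functions.** For a unit vector $w$, define
$$f_w(x)=\tfrac12\|x\|^2+\min_{0\le s\le1}\Big[\frac{K\|x-sw\|^2}{2-s}-s\Big].$$
The bracket is jointly convex in $(x,s)$, and its Hessian in $x$ is at most $2KI$. So the minimum is convex and $2K$-smooth. Thus $f_w$ is $1$-strongly convex and $(2K+1)$-smooth.

By symmetry, the minimizer has the form $aw$. We have $f_w(w)\le-\frac12$ and $f_w(aw)\ge\frac{a^2}2-a-\frac1{2K}$. Hence $|a-1|\le K^{-1/2}\le\frac12$, and Assumption 1 holds.

**Hiding $w$.** Let $O_w=\{x:|\langle x,w\rangle|\le\vartheta\|x\|\}$. For $\rho=\|x\|$ and $|c|\le\vartheta\rho$, put
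$$\Psi_c(s)=\frac{K(\rho^2-2sc+s^2)}{2-s}-s,\qquad f_\circ(x)=\tfrac12\rho^2+\min_{0\le s\le1}\Psi_0(s).$$
The function $f_\circ$ does not depend on $w$. A direct computation gives
$$\Psi_c(s)-\Psi_c(0)=\frac s{2-s}\Big[K\Big(\frac{\rho^2}2-2c+s\Big)-(2-s)\Big].$$
Since $2|c|\le\rho^2/4+4\vartheta^2$, every positive minimizer $s$ of $\Psi_c$ satisfies $K(\rho^2/4+s)\le3$. So at a minimizer of either $\Psi_c$ or $\Psi_0$,
$$|\Psi_c(s)-\Psi_0(s)|\le2Ks\vartheta\rho\le\Delta:=21\vartheta/\sqrt K.$$
Taking $c=\langle x,w\rangle$ shows that $|f_w-f_\circ|\le\Delta$ on $O_w$.

**The noise.** Put $p=\Delta^2/\sigma^2=882\,\ell/(dK\sigma^2)$. If $p\ge1$, the theorem follows from $N+\tau\ge\tau/p$, so assume $p<1$.

Let $\pi$ be Bernoulli$(p)$. The stationary chain redraws its state from $\pi$ with probability $1-4^{-1/\tau}\le2/\tau$ and otherwise stays put. It satisfies Assumption 3. Let $\tilde f_w$ equal $f_\circ$ on $O_w$ and $f_w$ elsewhere, and set
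$$F(x,Z)=\tilde f_w(x)+\frac Zp\big(f_w(x)-\tilde f_w(x)\big).$$
This oracle has mean $f_w$ and variance at most $\Delta^2/p=\sigma^2$.

**Indistinguishability.** Run the algorithm on the exact values of $f_\circ$, and draw $w$ uniformly from the sphere, independently of this run. For a fixed $x$, the spherical cap bound gives $\mathbb P(x\notin O_w)\le2e^{-d\vartheta^2/2}=2e^{-\ell}$. So with probability at least $7/8$, all $N$ queries and the output lie in $O_w$. The chain visits state $1$ during the $N$ calls with probability at most $p(1+2N/\tau)$.

If the queries and output lie in $O_w$ and the chain stays at $0$, the run on $F$ coincides with the run on $f_\circ$. Its output then has squared distance at least $a^2(1-\vartheta^2)>1/5$ from $aw$. The accuracy guarantee therefore gives
$$\frac1{10}\ge\frac15\Big(\frac78-p\Big(1+\frac{2N}\tau\Big)\Big).$$
Hence $N+\tau\ge3\tau/(16p)$, which is the claimed bound. ∎

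## E Basic facts

**Fact 1.** Let $Y$ be a centered random vector with $L^{20}$ norm $b$, and let $0<p<1$. On an enlarged probability space there is a conditional expectation $Y'$ of $Y$ with $\|Y'\|\le bp^{-1/20}$ and $\mathbb P(Y'\ne Y)\le p$.

*Proof.* By Markov's inequality, $\{\|Y\|>bp^{-1/20}\}$ is contained in an event $\mathcal E$ of probability exactly $p$. On $\mathcal E$, replace $Y$ by $\mathbb E[Y\mid\mathcal E]$, and bound this vector by Hölder's inequality. ∎

**Fact 2.** A nonzero centered variable $S$ satisfies $\mathbb P(S>0)\ge(\mathbb ES^2)^2/(4\mathbb ES^4)$.

*Proof.* Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge\frac12(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$. Also $(\mathbb ES_+)^2\le\mathbb ES^2\cdot\mathbb P(S>0)$. ∎

**Fact 3** [17]. Projected gradient ascent with step $s$ on a closed convex set satisfies, for every $W$ in the set,
$$\sum_t\langle W-W_t,M_t\rangle\le\frac{\|W-W_0\|_F^2}{2s}+\frac s2\sum_t\|M_t\|_F^2.$$

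**Fact 4.** Let $\Phi$ be a quadratic plus a measurable function bounded by $b$. If $\|\zeta\|\le1/2$ and $\Gamma=(I-\zeta\zeta^\top)^{1/2}$, then
$$\big|\mathbb E_z\Phi(\Gamma z-\zeta)-\mathbb E_z\Phi+\langle\zeta,\mathbb E_z[z\Phi]\rangle\big|\le4b\|\zeta\|^3.$$

*Proof.* Assume $s=\|\zeta\|>0$, and let $\mathcal H_j$ be the normalized Hermite polynomials in one variable. By Mehler's formula, the density of $\Gamma z-\zeta$ with respect to $\mathcal N(0,I)$ is $\sum_js^j\mathcal H_j(-1)\mathcal H_j(\langle\zeta/s,z\rangle)$. We have $\mathcal H_1(-1)=-1$ and $\mathcal H_2(-1)=0$. Cramér's inequality gives $|\mathcal H_j(-1)|\le2$ for all $j$. The terms with $j\ge3$ are orthogonal to quadratics, so they contribute at most $2b\sum_{j\ge3}s^j$. ∎

**Fact 5** (Donsker–Varadhan). For probability measures $\mathsf Q,\mathsf P$ and a measurable $\phi\ge0$,
$$\mathbb E_{\mathsf Q}\phi\le\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)+\log\mathbb E_{\mathsf P}e^\phi.$$
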